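# Tight Large-Capacity Conditions for Online Stochastic Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online stochastic assignment admits competitive ratios close to 1 when items are small compared with capacities. We determine how small they must be when one item may use many resources. Items are independent with known distributions, arrive in adversarial order, and reveal their sizes only after being assigned.

Suppose that the $d$-th largest fraction of a resource that one item can take is at most $\sigma_d$, and that the number of resources is unrestricted. We show that the best competitive ratio is
$$1-\Theta\Big(\min\Big\{1,\ \sqrt{\textstyle\sum_d \sigma_d/d}\Big\}\Big).$$
Provided $\sigma_1<1$, this ratio is positive if and only if the series converges.

More generally, resources may come in classes, and the permitted sizes may be described by any finite list of templates, again with no limit on the number of resources. The optimal loss is then $\Theta(\min\{1,\sqrt\kappa\})$, where $\kappa$ is the value of an explicit linear program. A primal solution gives the algorithm, and a dual solution gives the hard instance.

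## 1 Introduction

Near-optimal algorithms for online allocation rely on a *large-capacity assumption*. For the online stochastic generalized assignment problem (GAP), Alaei, Hajiaghayi and Liaghat [3] obtain the ratio $1-1/\sqrt k$ when no item takes more than a $1/k$ fraction of a bin. Their guarantee does not depend on the number of bins. This is possible because each item goes into a single bin. In network revenue management, routing and combinatorial auctions, one request uses several resources, often in very unequal amounts. We study the following common generalization.

**Definition 1 (Online Stochastic Multi-Resource Assignment).** *There are $m$ resources, each of capacity $1$, and $n$ independent items. An arriving item shows its type, which is drawn from a known distribution. The type offers a list of options. Each option has a value, a cap $u\in[0,1]^m$, and a random size $S$ with $0\le S\le u$. The algorithm irrevocably selects at most one option, and may do so only if the remaining capacities are at least its cap. The size is then revealed and consumed. The goal is to maximize the expected total value.*

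GAP is the case in which every cap has one nonzero coordinate. What should replace "at most $1/k$ of a bin" in general?

Answers are known for particular assumptions. If only the largest coordinate is restricted, capacities of order $\epsilon^{-2}\log(m/\epsilon)$ give the ratio $1-\epsilon$ by scaled randomized rounding. Order $\epsilon^{-2}\log m$ is necessary, as shown by Agrawal, Wang and Ye [1] for random order and by Ghuge, Singla and Wang [14] for known distributions. Comparable bounds are now available from a single sample [12].

If each item uses at most $d$ resources, Kesselheim et al. [17] obtain $1-O(\sqrt{\log(2d)/k})$ in random order. Aminian, Niazadeh and Nuti [5] give contention resolution schemes for such capacitated hypergraph matchings. In the offline setting, Chekuri, Quanrud and Torres [9], following Bansal et al. [6], replace sparsity by a bound on the $\ell_1$ norm of a column. Their rounding sorts the items by size within each constraint. For one resource and unit sizes, the optimal contention resolution scheme is known exactly [16]. Alon et al. [4] ask in general which constraints permit ratios approaching 1, and prove that $k$-fold matroid unions do.

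Rather than analyze one more assumption, we treat the assumption as part of the input.

**Definition 2 (Size Rule).** *A size rule $\mathcal R$ consists of finitely many resource classes and finitely many templates. A template is a nonempty finite set of slots. Slot $z$ has a class $\tau(z)$ and a size $a_z\in(0,1]$.*

*Suppose that each resource has been given a class. A vector $u$ fits a template if its nonzero coordinates can be mapped to distinct slots, preserving classes, so that $u_j\le a_z$ whenever $j$ is mapped to $z$. An instance obeys $\mathcal R$ if every cap fits some template. The number of resources in each class is unrestricted.*

The assumption of [3] is the rule with a single slot of size $1/k$. Another rule might allow a job to take 1% of a server together with 0.1% of each of fifty links, or else 0.2% of each of ten servers.

### 1.1 Our Contribution

Let $\operatorname{loss}(\mathcal R)$ be one minus the best competitive ratio achievable over all instances that obey $\mathcal R$. We show that one number determines it up to universal constants.

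**Definition 3 (Granularity).** *The granularity $\kappa$ of a rule is the value of the following linear program. It has a variable $r_{\tau,h}\ge0$ for each class $\tau$ and integer $h\ge0$.*
$$
\begin{aligned}
\text{minimize}\quad & \max_\tau \sum_{h} r_{\tau,h} &&&& (K)\\
\text{subject to}\quad & \frac1{|B|}\sum_{z\in B} r_{\tau(z),h}\ \ge\ \min_{z\in B}a_z && \text{for every } h \text{ and every set } B \text{ of } 2^h \text{ slots of one template.}
\end{aligned}
$$

Only finitely many $h$ matter. The constraints can be separated by sorting, so $(K)$ is solvable in polynomial time.

**Theorem** (see Theorems 3 and 4). *For every size rule $\mathcal R$,*
$$\tfrac1{5000}\min\{1,\sqrt\kappa\}\ \le\ \operatorname{loss}(\mathcal R)\ \le\ 13\sqrt\kappa .$$

The algorithm runs in polynomial time on explicitly listed inputs. It tolerates hidden sizes and an adversary who chooses the next item after seeing the past. The lower bound uses deterministic sizes, one option per item and a known order. It holds against the offline optimum itself, and not merely against a relaxation.

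The most transparent case has one class and one template. A *profile* is a finite or infinite sequence $1\ge\sigma_1\ge\sigma_2\ge\dots\ge0$ with $\sigma_1>0$. An instance obeys it if the $d$-th largest coordinate of every cap is at most $\sigma_d$. Here $(K)$ is solved by $r_h=\sigma_{2^h}$, so
$$\kappa=\sigma_1+\sigma_2+\sigma_4+\sigma_8+\cdots .$$
By Cauchy condensation, $\kappa$ is within a factor 2 of $\sum_d\sigma_d/d$, a quantity known in operator theory as the Macaev norm.

**Theorem** (see Theorems 3, 4 and 5). *The bounds above hold for every profile. If $\sigma_1<1$, a positive competitive ratio independent of the instance exists if and only if $\sum_d\sigma_d/d<\infty$.*

A union bound over the resources of one item suggests a different parameter, $\max_d\sigma_d\log(2d)$. That parameter has the right order for sparse items, but not in general. For $\sigma_d=1/(k\log_2(2d))$ it equals $1/k$, and yet the best ratio is zero for every $k$. The reason is that losses at different size scales add up.

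**Corollary.** *Suppose that caps are restricted to the unit ball of a monotone, permutation-invariant norm with $\|e_1\|\ge1$. Then the loss is $\Theta(\min\{1,\sqrt\kappa\})$, where $\kappa=\sum_{h\ge0}1/\|\mathbf 1_{2^h}\|$ and $\mathbf 1_d$ is the vector of $d$ ones.*

*Proof.* Every vector in the ball obeys the profile $\sigma_d=1/\|\mathbf 1_d\|$. Our hard instances use only vectors whose nonzero coordinates are equal. Such a vector obeys the profile if and only if it lies in the ball. ∎

| Assumption on each cap $u$ | Order of $\kappa$ |
|---|---|
| at most $d$ nonzero coordinates, each at most $1/k$ | $\log(2d)/k$ |
| $\lVert u\rVert_\infty\le 1/k$ and $\lVert u\rVert_1\le\Delta/k$, where $\Delta\ge1$ | $\log(2\Delta)/k$ |
| $\lVert u\rVert_p\le1/k$, where $1\le p<\infty$ | $p/k$ |
| $\sigma_d=1/(k\log_2^{1+\delta}(2d))$, where $0<\delta\le1$ | $1/(\delta k)$ |

The first row is included for comparison with the earlier work on sparse items. The second gives the ratio $1-\epsilon$ online with $k=O(\epsilon^{-2}\log(2\Delta))$, whereas the offline bound of [9] is $O(\epsilon^{-2}\log(\Delta/\epsilon))$. The third shows that the rate $1/\sqrt k$ of [3] survives for arbitrarily dense items of Euclidean length at most $1/k$.

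Classes can change the answer by an unbounded factor. Take a template with $2^{2^l}$ slots of size $2^{-l}/k$ for each $0\le l<L$. With one class, $\kappa\ge L/(2k)$. If each $l$ has its own class, then $\kappa\le8/k$, as witnessed by $r_{l,h}=2^{1-l}/k$ for $h\le2^l+2$ and zero otherwise. Thus what is costly is that a single resource may serve at many scales.

Our algorithm rounds the expected linear program with the help of a magician, as in [2,3]. The conservative magician of [3] may leave substantial probability right next to its barrier. That is harmless for one bin, but an item that needs thousands of resources would usually find one of them blocked. Our magician slows down as it approaches the barrier, so that a prescribed negative power of the distance is a supermartingale. The program $(K)$ chooses these powers.

Several ingredients have precedents. A reserve that is replenished at the expected rate of consumption appears in the scheme of Dinev and Weinberg [11]. Inverse-power barriers with randomized steps come from spectral sparsification [7,10,18]. The passage from a maximum over scales to a sum is familiar from generic chaining [19]. The tree in Section 6.3 is modeled on the interval instances of Im and Wang [15] and Chawla, Miller and Teng [8]. To our knowledge, the parameter $\kappa$ and both characterizations are new.

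We have not optimized constants, and for GAP itself the constant of [3] is better. Every instance defines a rule by making each resource its own class, so the upper bound also gives an instance-specific guarantee. The lower bound concerns the worst instance of a rule, and not a fixed set of resources. We do not determine the rate at which the ratio decays for large finite $\kappa$.

## 2 Preliminaries

**Model.** Item $i$ has finitely many types, and has type $t$ with probability $\pi_{it}$. Option $o$ of that type has value $v_{ito}\ge0$, cap $u_{ito}$ and size $S_{ito}$, with mean $\tilde s_{ito}$. The coordinates of a size may be correlated. The adversary chooses the next item using everything that has happened so far. It does not know the types or sizes of items yet to arrive, or the algorithm's future coins.

We write $a$ for the largest slot size of the rule. The constraints of $(K)$ with $h=0$ give $a\le\kappa$. A profile is treated as a one-class rule whose single template may be infinite.

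**Benchmark.** The offline optimum knows all types in advance and may process the items adaptively in any order. It too learns a size only after selecting the option. We use the expected linear program:
$$
\begin{aligned}
\text{maximize}\quad&\sum_{i,t,o}v_{ito}x_{ito}&&&&(\overline{OPT})\\
\text{subject to}\quad&\sum_{i,t,o}\tilde s_{ito}\,x_{ito}\le\mathbf 1,\\
&\sum_o x_{ito}\le\pi_{it}\quad\forall i,t,\qquad x\ge0 .
\end{aligned}
$$

**Theorem 1.** *The value of $(\overline{OPT})$ is at least the expected value of the offline optimum.*

*Proof.* Let $x_{ito}$ be the probability that item $i$ has type $t$ and the offline policy selects $o$. This selection is made before $S_{ito}$ is seen. Hence the expected consumption is $\sum\tilde s_{ito}x_{ito}$, which is at most $\mathbf 1$. So $x$ is feasible, and its objective is the expected value of the policy. ∎

## 3 The Vector Magician's Problem

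We isolate the rounding step. It is an online contention resolution problem [13] with hidden vector sizes.

**Definition 4 (The Vector Magician's Problem).** *A magician has one unit of each of $m$ resources and is shown independent boxes one at a time. Box $i$ carries a random label with a known distribution. The label specifies a cap $u$ and the distribution of a cost $X_i$ with $0\le X_i\le u$. The magician may open the box only if his remaining resources are at least $u$. He then learns and pays $X_i$. It is promised that $\sum_i\mathbf E[X_i]\le\mathbf 1$. A villain chooses each next box using the past. The magician is $\gamma$-selective if he opens every box with probability at least $\gamma$, conditioned on any value of its label.*

Our magician keeps several accounts for each resource.

**Definition 5 (Banking Magician).** *Each account $g$ belongs to one resource, and has a reserve $b_g>0$ and an exponent $p_g\ge1$. There is a rate $\alpha\in(0,1]$ such that, for every resource $j$,*
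$$\alpha+\sum_{g\text{ of }j}b_g\le1. \tag{1}$$
*Each label charges every resource in the support of its cap to one account of that resource, according to a map fixed in advance. Let $u_g$ and $X_{ig}$ be the cap and the cost charged to $g$. Both are zero if $g$ is not charged.*

*The balance $D_g$ starts at $b_g$. When box $i$ arrives, the magician does the following.*

1. *Set $D_g^+=D_g+\alpha\,\mathbf E[X_{ig}]$ for every $g$. The expectation is over both the label and the cost.*
2. *Read the label, and open the box with probability*
$$\alpha\cdot\min_g\big(1-u_g/D_g^+\big)_+^{\,p_g}. \tag{2}$$
3. *Set $D_g=D_g^+-X_{ig}$ if the box was opened, and $D_g=D_g^+$ otherwise.*

This strategy is always legal. A box is opened only if $u_g<D_g^+$ for all $g$, so balances stay positive. By (1) and the promise, the balances of a resource add up to at most its remaining capacity, even just after a deposit. Hence an opened box has its whole cap available.

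**Theorem 2 (Banking Magician).**

*(a) If all caps obey a size rule or a profile of granularity $\kappa$, there is a $(1-13\sqrt\kappa)$-selective magician.*

*(b) If all caps obey a profile $\sigma$ with $\sigma_1<1$ and $\kappa<\infty$, there is a $\gamma$-selective magician, where $\gamma>0$ depends only on $\sigma$.*

*Proof.* See Section 5.

## 4 The Online Algorithm

**Definition 6 (Online Assignment Algorithm).**

1. *Compute an optimal solution $x$ of $(\overline{OPT})$, and set up the magician of Theorem 2.*
2. *When item $i$ arrives with type $t$, draw option $o$ with probability $x_{ito}/\pi_{it}$. With the remaining probability, draw no option.*
3. *Show the magician a box with label $(t,o)$, cap $u_{ito}$ and cost $S_{ito}$. If no option was drawn, the cap and the cost are zero.*
4. *Select the drawn option if and only if the box is opened.*

**Theorem 3.** *On every instance obeying a size rule or a profile of granularity $\kappa$, the algorithm earns in expectation at least $1-13\sqrt\kappa$ times the value of $(\overline{OPT})$. For a profile with $\sigma_1<1$ and $\kappa<\infty$, it earns a positive fraction of that value depending only on the profile.*

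*Proof.* The boxes are independent, and $\sum_i\mathbf E[X_i]=\sum\tilde s_{ito}x_{ito}\le\mathbf 1$. Box $i$ has label $(t,o)$ with probability $x_{ito}$. A $\gamma$-selective magician therefore selects that option with probability at least $\gamma x_{ito}$. Multiply by $v_{ito}$, sum, and apply Theorem 2. ∎

By Theorem 1, the same ratios hold against the offline optimum.

## 5 Analysis of the Banking Magician

The proof of Theorem 2 has three parts. We first bound the balance of a single account. We then turn a solution of $(K)$ into exponents. Finally we combine the accounts that one box needs.

**Part 1.** Let $D_g^{(i)}$ denote the balance just before box $i$ arrives.

**Lemma 1 (Reserve).** *The vector $D^{(i)}$ is independent of the label of box $i$. For every account $g$,*
$$\mathbf E\big[(b_g/D_g^{(i)})^{p_g}\big]\le1 .$$

*Proof.* The history before box $i$ arrives is determined without using the label of that box. This gives the first claim.

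For the second, we show that $D_g^{-p_g}$ is a supermartingale. Condition on the history and on the identity of the next box, and drop the subscripts. Bernoulli's inequality gives
$$(1-t)^{-p}-1\le pt(1-t)^{-p}\qquad(0\le t<1).$$
Take $t=X/D^+\le u/D^+$. When the box is opened, the potential rises above $(D^+)^{-p}$ by at most
$$p\,X\,(D^+)^{-p-1}(1-u/D^+)^{-p}.$$
Given the label, the decision is independent of $X$. By (2), the box is opened with probability at most $\alpha(1-u/D^+)_+^p$. Hence the new balance $D'$ satisfies
$$\mathbf E[(D')^{-p}]\le(D^+)^{-p}+p\,\alpha\,\mathbf E[X]\,(D^+)^{-p-1}\le D^{-p}.$$
The last step uses $D=D^+-\alpha\mathbf E[X]$ and the convexity of $y\mapsto y^{-p}$.

The number of boxes that precede box $i$ is a bounded stopping time. Optional stopping completes the proof. ∎

**Part 2.** Put $s_l=a2^{-l}$ for $l\ge0$. Slot $z$ has *scale* $l(z)=l$ if $s_{l+1}<a_z\le s_l$. Let $r$ be an optimal solution of $(K)$, and assume $\kappa<\infty$. For each pair $(\tau,l)$ that occurs as the class and scale of a slot, define
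$$c_{\tau,l}=\#\{h: r_{\tau,h}>s_{l+1}\},\qquad p_{\tau,l}=2c_{\tau,l}+l .$$

**Lemma 2 (Exponents).** *Every $p_{\tau,l}$ is at least $2$. For every class $\tau$ and every template,*
$$\sum_l p_{\tau,l}\,s_l\le10\kappa,\qquad\sum_{z\text{ in the template}}2^{-p_{\tau(z),l(z)}}\le4 .$$

*Proof.* For fixed $h$, the numbers $s_l$ with $s_{l+1}<r_{\tau,h}$ add up to at most $4r_{\tau,h}$. Therefore
$$\sum_lp_{\tau,l}s_l\le8\sum_hr_{\tau,h}+a\sum_l l2^{-l}\le8\kappa+2a\le10\kappa .$$

Now fix a template and a scale $l$. For each $h$, fewer than $2^h$ slots of that scale satisfy $r_{\tau(z),h}\le s_{l+1}$. Otherwise, $2^h$ such slots would violate a constraint of $(K)$.

Taking $h=0$ shows that $c_{\tau(z),l}\ge1$ for every slot of scale $l$, so the exponents are at least 2. A slot with $c_{\tau(z),l}=c$ has $r_{\tau(z),h}\le s_{l+1}$ for some $h\in\{0,\dots,c\}$. Hence there are fewer than $2^{c+1}$ such slots. The second sum is thus at most
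$$\sum_{l\ge0}2^{-l}\sum_{c\ge1}2^{c+1}4^{-c}=4. \qquad∎$$

**Part 3.** For each label, fix one way of fitting its cap into a template. Given $\beta>0$, the *standard account* of resource $j$ at scale $l$ has exponent $p_{\tau,l}$ and reserve $\beta p_{\tau,l}s_l$, where $\tau$ is the class of $j$. A label may charge $j$ to this account when it maps $j$ to a slot of scale $l$.

**Lemma 3 (Many Accounts).** *Condition on the label of box $i$, and let $A$ be the set of standard accounts that it charges. Then, with an empty maximum read as zero,*
$$\mathbf E\Big[\max_{g\in A}\ p_gu_g/D_g^{(i)}\Big]\le4/\beta .$$

*Proof.* Put $Q_g=b_g/D_g^{(i)}$. For an account of scale $l$ we have $u_g\le s_l$, so $p_gu_g/D_g^{(i)}\le Q_g/\beta$.

For $Q\ge2$ and $p\ge2$, we have $Q-2\le Q^2/8\le\frac12(Q/2)^p$. The accounts in $A$ correspond to distinct slots of one template. Lemmas 1 and 2 give
$$\mathbf E\big[\max_{g\in A}Q_g\big]\le2+\sum_{g\in A}\mathbf E[(Q_g-2)_+]\le2+\tfrac12\sum_{g\in A}2^{-p_g}\le4. \qquad∎$$

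*Proof of Theorem 2(a).* We may assume $13\sqrt\kappa<1$. Use only standard accounts, with $\beta=\sqrt{2/(5\kappa)}$ and $\alpha=1-10\beta\kappa>0$. Lemma 2 gives (1).

We have $(1-t)_+^p\ge1-pt$ and $D_g^+\ge D_g^{(i)}$. By (2) and Lemma 3, the conditional probability of opening a box is at least
$$\alpha(1-4/\beta)\ge1-10\beta\kappa-4/\beta=1-2\sqrt{40\kappa}\ge1-13\sqrt\kappa. \qquad∎$$

*Proof of Theorem 2(b).* Let $\delta=(1-\sigma_1)/4$, $\alpha=\delta$ and $\beta=16$. By Lemma 2 we can choose $l_0\ge1$ with $16\sum_{l\ge l_0}p_ls_l\le\delta$. Use standard accounts at the scales $l\ge l_0$.

Only finitely many slots, say $d$, have scale below $l_0$. Give each resource one further account for all of these scales. Its reserve is $\sigma_1+2\delta$, and its exponent is an integer $P$ such that
$$d\Big(\frac{\sigma_1+\delta}{\sigma_1+2\delta}\Big)^P\le\frac14 .$$
Condition (1) holds because $\sigma_1+4\delta=1$.

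A label charges at most $d$ of the further accounts. By Lemma 1 and Markov's inequality, with probability at least $3/4$ all of them have balance at least $\sigma_1+\delta$. On that event, each contributes at least $\delta^P$ to the minimum in (2).

Use $\min\{y,y'\}\ge yy'$ on $[0,1]$, and apply Lemma 3 to the standard accounts. The box is opened with conditional probability at least $\alpha\,\delta^P(3/4-4/16)=\delta^{P+1}/2$. ∎

## 6 Lower Bounds

In this section each item is either absent or present. A present item has one option, with a deterministic size equal to its cap. The order is fixed and known to the algorithm.

**Theorem 4.** *Every size rule and every profile has loss at least $\frac1{5000}\min\{1,\sqrt\kappa\}$.*

It suffices to treat finite rules, since an infinite profile can be truncated at arbitrarily large lengths. We first turn a dual solution of $(K)$ into a combinatorial design. We then show that every design yields a hard instance.

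### 6.1 From the Dual Program to a Design

A *block system* consists of a finite nonempty set $V$ of resources with classes, and finitely many *blocks* $B\subseteq V$. Each block has a *stage* $h\ge0$ and a weight $w_B>0$ such that $w_B\mathbf 1_B$ fits a template. Blocks of the same stage are disjoint. Write $W_j=\sum_{B\ni j}w_B$.

**Definition 7 (Design).** *A block system is a $\theta$-design if the following hold.*

1. *Every $W_j$ is at most $\theta$, and the average of $W_j$ over $V$ is at least $\theta/4$.*
2. *Two distinct resources lie in at most one common block.*
3. *Either there is only one block, or every block has stage $h\ge100$ and at least $2^{h/2}$ members.*
4. *The class of every resource occurs in some template.*

**Lemma 4.** *Every size rule has a $\theta$-design with $\min\{\kappa/404,\,1/2\}\le\theta\le1/2$.*

*Proof.* Scaling all weights and $\theta$ down by a common factor preserves a design. So it is enough to achieve $\theta\ge\kappa/404$. If $\kappa<404a$, take one resource and one block of weight $\theta=a$. Assume from now on that $\kappa\ge404a$.

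*Duality.* For a set $B$ of slots, let $n_B(\tau)$ count its slots of class $\tau$, and let $a(B)=\min_{z\in B}a_z$. The dual of $(K)$ maximizes $\sum_By_B|B|a(B)$ subject to
$$\sum_{B:\,|B|=2^h}y_B\,n_B(\tau)\le\mu_\tau\quad\forall\tau,h,\qquad\sum_\tau\mu_\tau=1,\qquad y,\mu\ge0 .$$
This is a polytope with integer data, so it has a rational optimal vertex. Let $N_0$ be a common denominator of that vertex.

Create $N_0\mu_\tau$ resources of class $\tau$. For each set $B$ of $2^h$ slots, form $N_0y_B$ blocks of stage $h$ and weight $a(B)$, each with the same classes as $B$. The dual constraints allow the blocks of one stage to be chosen disjoint. We obtain a block system on a set $V_0$, in which stage-$h$ blocks have $2^h$ members and the average of $W_j$ is exactly $\kappa$.

*Balancing.* For $\nu\ge0$, let $\delta_\nu$ be the fraction of resources with $2^{\nu-1}\kappa<W_j\le2^\nu\kappa$. Resources with $W_j\le\kappa/2$ contribute at most $\kappa/2$ to the average. Hence $\sum_\nu2^\nu\delta_\nu\ge1/2$, and some $\nu$ has $\delta_\nu\ge4^{-\nu-1}$. Let $V_1$ be the corresponding set of resources, and put $\theta=2^\nu\kappa$.

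Intersect every block with $V_1$. Delete all stages below $h_1=4\nu+100$. Also delete every remaining stage-$h$ block that now has fewer than $2^{h/2}$ members.

The first deletion lowers $\sum_{j\in V_1}W_j$ by at most $h_1a|V_1|$. A block removed in the second deletion has kept less than a $2^{-h/2}$ fraction of its members. So the second deletion lowers the sum by at most
$$\sum_{h\ge h_1}a\,2^{-h/2}|V_0|\le4a\,2^{-2\nu-50}\cdot4^{\nu+1}|V_1|\le a|V_1| .$$
The average therefore falls by at most $(4\nu+101)a\le101\cdot2^\nu a\le\theta/4$. It started above $\theta/2$. Conditions 1 and 3 now hold. Condition 4 holds because each resource of $V_1$ originally lay in a block.

*Separating pairs.* Choose a prime $q$ larger than $|V_1|$ and than every stage, and an injection $\phi:V_1\to\mathbb Z_q$. Let $V=V_1\times\mathbb Z_q$, where $(j,y)$ has the class of $j$. Replace each stage-$h$ block $B$ by the $q$ blocks
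$$\{(j,\ y+h\phi(j)):j\in B\},\qquad y\in\mathbb Z_q,$$
each with the stage and weight of $B$. This preserves disjointness and conditions 1, 3 and 4.

If distinct resources $(j,y)$ and $(j',y')$ share a stage-$h$ block, then $j\ne j'$ and $y-y'=h(\phi(j)-\phi(j'))$. This equation determines $h$, which gives condition 2. ∎

### 6.2 From a Design to a Hard Instance

**Lemma 5.** *If a rule has a $\theta$-design with $\theta\le1/2$, then its loss is at least $\sqrt\theta/240$.*

The idea is to reweight the randomness in favor of high demand at one resource $j$. Under the new law, $j$ overflows unless the algorithm rejects items or leaves room in advance. But when the items of a block arrive, the past gives almost no indication of whether $j$ belongs to that block. So the algorithm cannot concentrate its rejections where they are needed.

*Proof.* Let $N=\lfloor1/(2\theta)\rfloor\ge1/(4\theta)$, and let $M$ be a large integer. The items arrive in two phases.

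1. For each resource $j$ there are $M$ *fillers*. A filler is always present, uses $1/M$ of resource $j$, and has value $1/M$.
2. The blocks follow in increasing order of stage. Block $B$ has $2N$ items, each present independently with probability $1/2$. Each has size $w_B\mathbf 1_B$ and value $2w_B|B|$.

For large $M$ this instance obeys the rule. Let $Z_B$ be the number of present items of $B$. The demand of block items on resource $j$ is $T_j=\sum_{B\ni j}w_BZ_B$, and its mean is $\bar T_j=NW_j$.

We always have $T_j\le2N\theta\le1$. So the offline policy can accept all block items and use fillers for the remaining space. Consequently,
$$\sum_j(1+\bar T_j-1/M)\le\mathrm{OPT}\le2|V|. \tag{3}$$

Fix a randomized online algorithm, and define the following quantities.

- $F_j$ is the capacity of $j$ left after the fillers.
- $d_B$ is the number of present items of $B$ that are rejected.
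- $R_j=\sum_{B\ni j}w_Bd_B$ is the rejected demand on $j$.
- $I_j=F_j-T_j+R_j\ge0$ is the capacity of $j$ left at the end.

The algorithm earns $\sum_j\big(1-F_j+2(T_j-R_j)\big)$. Hence its expected value is
$$\mathrm{ALG}=\sum_j\big(1+\bar T_j-\mathbf E[R_j+I_j]\big). \tag{4}$$

*The change of measure.* Put $\ell_B=1+\frac12\operatorname{sign}(Z_B-N)$. These variables are independent and lie in $[\frac12,\frac32]$. They have mean $1$ and second moment at most $5/4$.

Let $L_j=\prod_{B\ni j}\ell_B$, and let $L_j^{<h}$ be the same product restricted to stages below $h$. For a block $B$ of stage $h$, define
$$\rho_B=\frac1{|B|}\sum_{j\in B}L_j^{<h}.$$
Call $B$ *good* if $\rho_B\le2$. Let $G_j$ be the indicator that all blocks containing $j$ are good. We estimate
$$\Psi=\sum_j\mathbf E\big[L_jG_j(T_j-\bar T_j)\big]$$
from both sides.

*Lower bound on $\Psi$.* If there is only one block, it is always good. Otherwise, consider a block $B$ of stage $h$. By condition 2 of Definition 7, the variables $L_j^{<h}$ for $j\in B$ depend on disjoint sets of earlier blocks, so they are independent. Thus
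$$\operatorname{Var}\rho_B\le(5/4)^h\,2^{-h/2}\le(8/9)^h .$$
Since $\rho\le2(\rho-1)^2$ for $\rho>2$, we get
$$\sum_j\mathbf E[L_j(1-G_j)]\le\sum_B|B|\,\mathbf E[\rho_B\mathbf 1_{\rho_B>2}]\le2|V|\sum_{h\ge100}(8/9)^h\le2\cdot10^{-4}|V|. \tag{5}$$
In the first inequality, the factors of $L_j$ from stages $h$ and later integrate to one.

The binomial distribution satisfies $\mathbf E|Z_B-N|=N\binom{2N}{N}4^{-N}\ge\sqrt N/2$. Hence
$$\mathbf E[L_j(T_j-\bar T_j)]=\sum_{B\ni j}w_B\cdot\tfrac12\,\mathbf E|Z_B-N|\ge W_j\sqrt N/4. \tag{6}$$
By symmetry, $\mathbf E[\ell_B(Z_B-N)^2]=N/2$. Also, $(T_j-\bar T_j)^2\le W_j\sum_{B\ni j}w_B(Z_B-N)^2$. Therefore
$$\mathbf E[L_j(T_j-\bar T_j)^2]\le\theta^2N/2. \tag{7}$$

By (5), (7) and Cauchy–Schwarz,
$$\sum_j\mathbf E[L_j(1-G_j)(T_j-\bar T_j)]\le|V|\theta\sqrt N/100 .$$
Summing (6) and using $\sum_jW_j\ge|V|\theta/4$, we conclude that
$$\Psi\ge\big(\tfrac1{16}-\tfrac1{100}\big)|V|\theta\sqrt N\ge|V|\sqrt\theta/40. \tag{8}$$

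*Upper bound on $\Psi$.* Feasibility gives $T_j-\bar T_j\le R_j+(F_j-\bar T_j)_+$. We bound the two terms separately.

The variable $F_j$ is independent of all the $Z_B$, and $I_j\ge(F_j-T_j)_+$. By Jensen's inequality,
$$\mathbf E[L_jG_j(F_j-\bar T_j)_+]\le\mathbf E[(F_j-\bar T_j)_+]\le\mathbf E[I_j].$$

Now let $B$ have stage $h$. Because the algorithm is online, $d_B$ is determined by the end of that stage. So the later factors of $L_j$ integrate to one, and
$$\sum_{j\in B}\mathbf E[L_jG_jd_B]\le|B|\,\mathbf E[\rho_B\,\ell_B\,\mathbf 1_{\rho_B\le2}\,d_B]\le3|B|\,\mathbf E[d_B].$$
Multiplying by $w_B$ and summing over blocks gives $\sum_j\mathbf E[L_jG_jR_j]\le3\sum_j\mathbf E[R_j]$. Altogether,
$$\Psi\le3\sum_j\mathbf E[R_j+I_j]. \tag{9}$$

Combining (3), (4), (8) and (9) yields
$$\mathrm{OPT}-\mathrm{ALG}\ge|V|\big(\sqrt\theta/120-1/M\big).$$
Use $\mathrm{OPT}\le2|V|$ and let $M\to\infty$. ∎

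*Proof of Theorem 4.* Apply Lemma 5 to the design of Lemma 4, and note that $240\sqrt{404}<5000$. ∎

### 6.3 Profiles of Infinite Granularity

**Theorem 5.** *If $\sum_d\sigma_d/d=\infty$, then no online algorithm has a positive competitive ratio over all instances obeying $\sigma$.*

*Proof.* Let $K\ge2$ be a power of two. Put $q=K^{-2}$ and $w_t=\min\{1/2,\sigma_{K^t}\}$ for $t\ge0$. The profile is nonincreasing and $\sum_h\sigma_{2^h}=\infty$, so $\sum_tw_t=\infty$. Choose $H$ such that $\lambda=q\sum_{t<H}w_t\ge1$.

The resources are the leaves of a complete $K$-ary tree of height $H$. Each node of height $t<H$ has one item, present independently with probability $q$. The item uses $w_t$ of each of the $K^t$ leaves below the node, and has value $w_tK^t$. Items arrive in increasing order of height. The instance obeys $\sigma$, and the value of any assignment is the sum of the loads of the leaves.

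*The offline optimum.* Go through the nodes from the top down, and accept every present item that fits. When a node is considered, all leaves below it have the same load. So each leaf either receives all of its demand or ends with load greater than $1/2$.

The demand on a leaf has mean $\lambda$ and variance at most $\lambda/2$. By Cantelli's inequality, it exceeds $1/2$ with probability at least $\lambda/(\lambda+2)\ge1/3$. Hence the offline optimum earns at least $1/6$ per leaf.

*The online algorithm.* For a node $\xi$ of height $t$, let $M(\xi)$ be the largest load that accepted items of height less than $t$ place on a leaf below $\xi$. Consider a node $\xi$ of height $t+1$ with children $\xi_1,\dots,\xi_K$. Write $M_c=M(\xi_c)$, and let $Y_c$ indicate that the item of $\xi_c$ is accepted. Then $M(\xi)=\max_c(M_c+w_tY_c)$. We claim that
$$\mathbf E\Big[M(\xi)-\frac1K\sum_cM_c\Big]\ \ge\ \frac K4\cdot\mathbf E\Big[\frac{w_t}K\sum_cY_c\Big]. \tag{10}$$
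Condition on the history before height $t$, which fixes every $M_c$. Let $\delta=\max_cM_c-\frac1K\sum_cM_c$.

*Case 1: $\delta\ge w_t/(2K)$.* The left side of (10) is at least $\delta$. The right side is at most $Kw_tq/4=w_t/(4K)$.

*Case 2: $\delta<w_t/(2K)$.* Every $M_c$ is within $w_t/2$ of the largest one. Let $\eta$ be the probability that some child's item is accepted. Then the left side of (10) is at least $\eta w_t/2$. After the first such acceptance, the expected number of later siblings that are present is at most $Kq\le1$. So $\mathbf E[\sum_cY_c]\le2\eta$, and the right side is at most $\eta w_t/2$.

This proves (10). Average it over the nodes of each height, and sum over heights. The left sides telescope to $\mathbf E[M(\text{root})]\le1$. The right sides add up to $K/4$ times the algorithm's expected value per leaf. The algorithm therefore earns at most $4/K$ per leaf, and its ratio is at most $24/K$. Since $K$ is arbitrary, the theorem follows. ∎
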